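# MATCHING CASES TO CONGESTED EXPERTS: OPTIMAL GUARANTEES AGAINST A CLAIRVOYANT SCHEDULER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clinic that refers every case to its most accurate expert soon overloads that expert. Atan, Tekin, van der Schaar and Hsu therefore proposed to maximize accuracy minus a congestion cost. We determine how much of the hindsight optimum of this objective an online system can secure. Arrival times, accuracies and service times are arbitrary, and referrals are immediate and irrevocable. When service times are short compared with tolerable delays, the optimal competitive ratio is exactly 4 for linear delay costs. It is exactly $(p+1)^{1+1/p}$ when each patient has an individual polynomial cost of degree $p$. For linear costs, four times faster experts match the clairvoyant on every input, and no smaller speed-up does. For any family of convex costs with doubling constant $2^p$ and teams of up to $M$ experts, the optimal ratio is $\Theta(p+\log M)$. Arbitrary multi-stage pathways cost at most one more logarithmic factor. None of these ratios depends on the number of experts, the horizon or the range of the rewards. Learning unknown accuracies adds only a sublinear term.

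## 1. INTRODUCTION

The benefit of referring a case to a specialist depends on how long the patient waits, and each referral lengthens the wait of others. Atan, Tekin, van der Schaar and Hsu [1] modeled this with a net reward equal to diagnostic accuracy minus $\lambda$ times the congestion of the chosen expert. Their algorithm, DEX, learns the accuracies from patient contexts.

The benchmark in [1] is the best expert for each patient *at the congestion that the algorithm has itself produced*. Small regret in this sense does not show that the clinic is run well. A system with zero regret can let its queues grow until delay cancels almost the entire benefit of its specialists (Section 5). The clinic needs a comparison with the best way to handle the whole stream of cases.

This paper makes that comparison, against a scheduler that knows all future arrivals and all accuracies. The main algorithm plans as if every delay were longer by a fixed factor. With linear costs and equal service times, it is the index of [1] with $\lambda$ replaced by $2\lambda$. After this change, regret in the sense of [1] does control the distance from the clairvoyant, with the best possible constant.

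Specifically, we (*i*) find the exact competitive ratio for polynomial delay costs, (*ii*) find the exact speed-up that compensates for not knowing the future under linear costs, (*iii*) characterize the ratio up to universal constants for every convex cost family and team size, and (*iv*) extend the guarantee to multi-stage pathways and unknown accuracies.

## 2. RELATED WORK

Reward minus waiting cost is the objective of Naor's queueing model [2], in which individually optimal joining can be arbitrarily inefficient [3]. That literature assumes stochastic arrivals, as does recent work on learning with congested experts [4, 5]. Online lead-time quotation with linearly decreasing revenue is studied in [6].

For arbitrary arrivals, total delay on unrelated machines admits no bounded competitive ratio [7], and the standard remedy is faster machines [8, 9]. Results for general delay-dependent profits also use faster machines, and allow jobs to be abandoned [10]. With hard deadlines and immediate commitment, no ratio independent of the job values is possible, even with slack [11]. The known guarantees for hard capacities grow with the range of rewards [12, 13].

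The closest results concern static allocation with production costs. Blum, Gupta, Mansour and Sharma [14] price a unit at the marginal cost of twice its index. Huang and Kim [15] show that $(p+1)^{1+1/p}$ is the optimal ratio for marginal cost $t^p$. Their model corresponds to one burst of patients with a common delay cost. Our stretching rule is the analogue in time of their prices, and the lower bound in Theorem 1 is essentially theirs. To our knowledge, the matching upper bound for queues that fill and drain is new, as are Theorems 2 and 3.

Several tools are borrowed. Dispatching by marginal cost, and the function $y_f$ in Lemma 1, follow the dual fitting of [9]. Shrinking time windows is used in machine minimization [16], and staggered starting times come from packet routing [17]. The halving instance for teams is in the style of lower bounds for online packing [18]. Corollary 1 uses standard confidence bounds on a fixed partition [19].

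## 3. PROBLEM FORMULATION

Patients $n=1,\dots,N$ arrive at times $t_1\le\dots\le t_N$ and are presented one by one. Patient $n$ has a finite menu of *plans*. A plan $a$ consists of:

- a gain $v_{n,a}\in\mathbb R$;
- at most $M$ tasks on distinct experts, each with a known positive service time, with total $S_{n,a}$;
- a convex delay cost $g_{n,a}:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

The tasks of a *team* can be done independently. Those of a *pathway* must be done in a prescribed order. Each expert works on one task at a time and may interrupt and resume it.

Every menu contains a default plan with no tasks and gain $0$, such as using a decision support system alone. In the clinical application, $v_{n,a}$ is the accuracy of plan $a$ minus that of the default.

The system picks a plan $a(n)$ on arrival and must complete it. Let $T_n$ be the time from arrival until its last task ends, with $T_n=0$ if it has no tasks. The *net gain* is

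$$G=\sum_n\big(v_{n,a(n)}-g_{n,a(n)}(T_n)\big).$$

For linear costs and first-come-first-served experts, this is the expected net reward of [1], less the reward of always using the default. Unlike [1], we do not truncate congestion. Subtracting the default only makes a multiplicative guarantee stronger.

Let $\mathrm{OPT}$ be the largest net gain over all choices of plans and all schedules, made with knowledge of the entire input.

**Definition 1. *Slack.*** A plan has slack $\sigma$ if $v_{n,a}\ge g_{n,a}(\sigma S_{n,a})$, that is, if it is still worthwhile after a delay of $\sigma$ times its service time. $\mathrm{OPT}_\sigma$ is the optimum using only such plans.

The *optimal ratio* of a class of inputs is the infimum of those $\rho$ for which, for some $\sigma$, some randomized online algorithm has $\mathrm{OPT}_\sigma\le\rho\,\mathrm E[G]$ on every input. Section 5 shows that slack is needed. An algorithm has *speed* $\nu$ if its service times, but not the clairvoyant's, are divided by $\nu$. Unless stated otherwise, $\nu=1$.

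**Definition 2. *Growth of costs.*** For real $p\ge1$, $\mathcal C_p$ is the class of differentiable delay costs for which $g'(t)/t^{p-1}$ is nonincreasing. The *doubling exponent* of a family $\mathcal G$ of delay costs is $\sup_{g\in\mathcal G,\,t>0}\log_2(g(2t)/g(t))$.

The class $\mathcal C_p$ contains the delay costs that are polynomials of degree at most $p$ with nonnegative coefficients. We write

$$k=(p+1)^{1/p}\le2,\qquad \rho_p=(p+1)k.$$

## 4. STRETCH, PRICE AND INSERT (SPIN)

SPIN attaches a price $c_{n,a}$ to each plan. Prices do not depend on the gains, so they can be computed while the accuracies are being learned. Plans without tasks have price $0$.

**Work lists.** Each expert keeps an ordered list of unfinished tasks and works on the first. The *planned delay* of a task is the time from its arrival to its completion if nothing else arrives. A new task may be inserted anywhere, but old tasks keep their relative order. Planned delays are therefore constant between arrivals and never decrease.

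Each task $j$ carries a *planning cost* $h_j$. Consider a new task for expert $f$ with service time $s$ and planning cost $h$. Let $\Delta_f(s,h)$ be the smallest increase in $\sum_jh_j(\text{planned delay of }j)$ over all insertion positions, including the new task's own term.

**Prices for a single expert.** Suppose $M=1$ and all costs lie in $\mathcal C_p$. A plan with expert $f$, service time $s$ and cost $g$ receives

$$h(t)=g(kt),\qquad c_{n,a}=\Delta_f(s/\nu,h).\tag{1}$$

If all tasks of an expert have the same service time and the same linear cost, then the end of the list is an optimal position. In that case (1) is twice the congestion cost, counting the new case.

**Prices for teams and pathways.** Suppose the costs have doubling exponent $p<\infty$, and let $P=\max\{p,\log_2(4M)\}$. For teams put $K=\Gamma=1$. For pathways put $K=8$ and $\Gamma=5+6\lceil\log_2M\rceil$. A plan with cost $g$ and service times $s_f$ receives

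$$c_{n,a}=\min_{\tau\ge M\Gamma S_{n,a}}\Big\{g(2K\tau)+\sum_f\Delta_f(\Gamma s_f,h_\tau)\Big\},\qquad h_\tau(t)=2g(2K\tau)(t/\tau)^P.\tag{2}$$

The expression is continuous and tends to infinity with $\tau$, so the minimum is attained. The minimizer is the patient's *target*. For pathways the lists are only simulated, ignoring the order of the tasks, and the real work is dispatched as in Lemma 3.

```
for each patient n do
    Compute the price c(n,a) of every plan by (1) or (2).
    Select the plan with the largest (estimated) gain minus price.
    Insert its tasks at the positions that attained its price.
end for
```
Fig. 1. Pseudocode of SPIN.

For any method of selecting plans, define

$$\mathrm{Reg}=\sum_n\Big[\max_a\,(v_{n,a}-c_{n,a})-(v_{n,a(n)}-c_{n,a(n)})\Big].$$

This is regret in the sense of [1], with our prices as the congestion costs. It is zero for SPIN with known gains. The upper bounds in Theorems 1–3 hold on every run, however the plans are selected.

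**Theorem 1.** *Let $M=1$, let all costs lie in $\mathcal C_p$, and let $1\le\nu\le\rho_p$. With prices (1) and $\sigma\ge64p$,*

$$\mathrm{OPT}_\sigma\le\big(1+O(\sqrt{p/\sigma})\big)\,\frac{\rho_p}{\nu}\,(G+\mathrm{Reg}).$$

*For every $\sigma$, no randomized algorithm with speed $\nu$ has ratio below $\rho_p/\nu$. This holds even with known gains, one expert, equal service times and $g(t)=t^p$. Hence the optimal ratio is exactly $\rho_p/\nu$.*

Thus many unrelated experts, individual costs and arbitrary timing are no harder than a single burst at one expert. For linear costs there is also a bound that needs no slack.

**Theorem 2.** *Let $M=1$, let all costs be linear, and let $1\le\nu\le4$. Suppose a clairvoyant schedule gives patient $n$ gain $v_n^*$, service time $s_n^*$, cost rate $w_n^*$ and delay $T_n^*$. With prices (1),*

$$G+\mathrm{Reg}\ \ge\ \frac\nu4\sum_n\Big[v_n^*-w_n^*T_n^*-\Big(\frac2\nu-\frac12\Big)w_n^*s_n^*\Big].$$

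*In particular, $G+\mathrm{Reg}\ge\mathrm{OPT}$ on every input when $\nu=4$. No algorithm with $\nu<4$ has $\mathrm E[G]\ge\mathrm{OPT}$ on every input.*

**Theorem 3.** *Let the costs come from any nonempty family with doubling exponent $p$. If $p<\infty$, then with prices (2) and $\sigma\ge16K\Gamma(P+M)$,*

$$\mathrm{OPT}_\sigma\le128e\,K\Gamma P\,(G+\mathrm{Reg}).$$

*For every such family, including $p=\infty$, the optimal ratio for teams and for pathways is at least $\max\{(p-1)/20,\ \lfloor\log_4M\rfloor/40\}$.*

So the optimal ratio is finite exactly when the doubling exponent is finite. For teams it is $\Theta(p+\log M)$. For pathways it lies between $\Omega(p+\log M)$ and $O((p+\log M)\log(2M))$.

We now turn to learning. Suppose each plan carries one of $A\le N$ labels. The accuracy of a label is a function $\pi$ of one specified context coordinate in $[0,1]$, with $|\pi(x)-\pi(x')|\le L|x-x'|^\alpha$. In [1] a label is one of $F$ experts together with the one of $D$ context types shown to that expert, so $A=DF$. The input is fixed in advance. Given the past, each diagnosis is correct with probability equal to its accuracy, and its outcome is available from patient $n+Q+1$ onwards.

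**Corollary 1.** *Using upper confidence bounds on the accuracies, SPIN satisfies Theorems 1–3 with*

$$\mathrm E[\mathrm{Reg}]=O\Big(\big(1+L+Q+\sqrt{\log N}\big)\,A^{\frac{\alpha}{2\alpha+1}}N^{\frac{\alpha+1}{2\alpha+1}}\Big).$$

## 5. ILLUSTRATIVE RESULTS

Table 1 evaluates Theorem 1 at $\nu=1$.

Table 1. Optimal stretch factors and ratios

| Delay cost | Linear | Quadratic | Cubic |
|---|---|---|---|
| Stretch $k$ | 2 | 1.73 | 1.59 |
| Ratio $\rho_p$ | 4 | 5.20 | 6.35 |

Three examples show why the ingredients are needed. Each has one expert and $g(t)=t$. The last two use Lemma 4, and all their patients arrive at time $0$.

**Without stretching.** Two patients arrive at each integer time, with service time $1$ and gain $m+\frac12$, where $m$ is a positive integer. The benchmark rule of [1] refers a patient whenever the gain exceeds the delay. It eventually refers one patient per period, with delay $m$ and net gain $\frac12$. Referring one per period from the start earns $m-\frac12$ per period. The ratio tends to $2m-1$, although the rule has zero regret in the sense of [1].

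**Without reordering.** Suppose service must be first-come-first-served, and let $1/s$ be a large integer. Stage $j=1,\dots,m$ brings $4^j/s$ patients with gain $2^{-j}$ and service time $s8^{-j}$. Serving stage $j$ alone earns at least $2^j/(4s)$.

Let $z_j$ be the total work of the stage-$j$ patients who obtain a positive net gain. They contribute at most $(2^j/s)\,2^jz_j$. If $J$ is the last stage with $z_J>0$, then $\sum_jz_j\le2^{-J}$, so $\sum_j2^jz_j\le1$. By Lemma 4 every randomized algorithm has ratio at least $m/8$, however large the slack.

**Without slack.** Patients $j=1,\dots,m$ have service time $1$ and gain $1+2^{j-m}$. If $j$ is the first one referred, then $G\le2^{j-m}$, since each further referral adds at most $2$ to the gain and at least $2$ to the cost. By Lemma 4 the ratio against $\mathrm{OPT}$ is at least $m/2$.

## 6. CONCLUSIONS

Regret at the algorithm's own congestion yields a guarantee against the best schedule in hindsight once congestion is priced correctly. The resulting ratios are exact for single experts with polynomial costs, and tight up to constants for teams with any convex costs. For pathways a factor $\log M$ remains between the bounds. The model assumes known service times and interruptible work, and the results have not been evaluated on clinical data.

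## 7. APPENDICES

### 7.1. Preliminaries

Fix a run of SPIN. A task $j$ in the lists has arrival time $t_j$ and final delay $T_j$. For pathways this is its simulated delay. Put

$$U_n=\max_a(v_{n,a}-c_{n,a})\ge0,\qquad U=\sum_nU_n,\qquad H=\sum_jh_j(T_j).$$

Planned delays change only at insertions, so the insertion costs $\Delta_f$ of the selected tasks sum to $H$. Define

$$y_f(t)=\sum_{j\text{ at }f}h_j'(T_j)\,\mathbf 1\{t_j\le t<t_j+T_j\},\qquad\text{so that}\qquad\sum_f\int y_f=\sum_jT_jh_j'(T_j).\tag{3}$$

**Lemma 1. *A bound on every quoted price.*** *Suppose all planning costs lie in $\mathcal C_q$. At the arrival of patient $n$, for every $f$, $s$, $h$, $\omega\ge0$ and $\delta>0$,*

$$\Delta_f(s,h)\le h\big(\omega+(1+1/\delta)s\big)+(1+\delta)^{q-1}s\,y_f(t_n+\omega).$$

*Proof.* Insert the task behind exactly those tasks that are planned to finish by time $t_n+\omega+s/\delta$. Its own planned delay is at most $\omega+s/\delta+s$.

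Let $j$ be a displaced task, with planned delay $T$ before the insertion. Since $t_j\le t_n$, we have $T>s/\delta$. Since planned delays never decrease in the actual run, $T\le T_j$. Hence

$$h_j(T+s)-h_j(T)\le s\,h_j'\big((1+\delta)T\big)\le s(1+\delta)^{q-1}h_j'(T)\le s(1+\delta)^{q-1}h_j'(T_j).$$

Also $t_j\le t_n+\omega<t_j+T_j$, so $j$ is counted in $y_f(t_n+\omega)$. Summing over displaced tasks proves the claim. ☐

We use the following classical fact [20, 21]. Tasks with time windows can be scheduled on one machine, with interruptions, if and only if the tasks whose windows lie inside any interval have total service time at most its length. In that case the online earliest-deadline-first rule meets every window.

**Lemma 2. *Compressing a clairvoyant schedule.*** *Suppose one expert can complete tasks with service times $s_i$ in windows $[t_i,t_i+\theta_i]$, and let $0<\beta\le1$. There are random variables $\omega_i\in[0,\beta\theta_i]$ with $\mathrm E\,\omega_i\le\beta(\theta_i-s_i/2)$ such that, for every measurable $y\ge0$,*

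$$\sum_is_i\,\mathrm E\,y(t_i+\omega_i)\le\frac1\beta\int y.$$

*Proof.* Give task $i$ service time $\beta s_i$ and window $[t_i,t_i+\beta\theta_i]$. If this window lies in $[a,b]$, then

$$t_i+\theta_i\le t_i+(b-t_i)/\beta\le a+(b-a)/\beta.$$

The original service times of such tasks therefore sum to at most $(b-a)/\beta$, and their new service times sum to at most $b-a$. So the new instance has a feasible schedule.

Let $t_i+\omega_i$ be uniform on the set of times at which that schedule serves task $i$. These sets are disjoint and have measures $\beta s_i$, which gives the displayed inequality. The mean of $\omega_i$ is largest when its set is the final part of the window, which gives the bound on $\mathrm E\,\omega_i$. ☐

The next lemma uses the rounding theorem of [22]. Suppose that in every column of a real matrix $B$ the positive entries sum to at most $\xi>0$ and the negative entries sum to at least $-\xi$. Then any real vector $x$ can be rounded coordinatewise, up or down, to an integer vector $\hat x$ with $(B\hat x)_i<(Bx)_i+\xi$ in every row.

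**Lemma 3. *From teams to pathways.*** *Let $\Gamma=5+6\lceil\log_2M\rceil$. Suppose simulated experts, with service times multiplied by $\Gamma$, finish all tasks of patient $n$ in some order by time $t_n+\hat T_n$. Suppose $\hat T_n\ge M\Gamma S_{n,a(n)}$, and $\hat T_n$ is known by time $t_n+\hat T_n$. Then an online procedure lets the real experts finish every patient's tasks in the prescribed order by time $t_n+8\hat T_n$.*

*Proof.* Patient $n$ has *class* $r\in\mathbb Z$ if $2^{r-1}<\hat T_n\le2^r$. Put the patient in batch $(r,b)$, where $b$ is the first multiple of $2^r$ at or after $t_n+\hat T_n$. The batch is known at time $b$. Its patients arrived after $b-2^{r+1}$, and its simulated work ends by $b$. Its real work on each expert is therefore at most $2^{r+1}/\Gamma$.

Let $\ell=2^r/M$. Each patient in the batch will receive an offset $o\in\{0,\dots,M-1\}$, and the patient's $i$th task will receive the window

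$$[\,b+(o+i-1)\ell,\ b+(o+i)\ell\,].$$

These windows respect the prescribed order. They end by $b+2^{r+1}\le t_n+8\hat T_n$.

To choose the offsets, form a matrix with a column for each pair of patient and offset. It has a row for each pair of expert and window, recording the work placed there. It also has a row for each patient, with entry $-\xi$ in that patient's columns, where $\xi=\ell/\Gamma\ge S_{n,a(n)}$.

The vector with all entries $1/M$ gives at most $2\ell/\Gamma$ in each row of the first kind and $-\xi$ in each row of the second kind. After rounding, every patient has at least one offset, and we keep one. Each expert then has at most $3\ell/\Gamma$ work from this batch in each window. At most two batches of class $r$ share a window, so the class contributes at most $6\ell/\Gamma$ to it.

Now fix an expert and an interval $I$, and consider the tasks with windows inside $I$.

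- For classes with $2^r\le|I|$, the simulated work was done in $[\inf I-4|I|,\ \sup I]$. Together these classes contribute at most $5|I|/\Gamma$.
- At most $\lceil\log_2M\rceil$ classes have $|I|<2^r\le M|I|$. Each contributes at most $6|I|/\Gamma$.
- Larger classes have no window inside $I$.

The total is at most $|I|$, so earliest-deadline-first meets every window. ☐

**Lemma 4. *Inputs that may stop.*** *Consider an input with $m$ stages, and measure gains in any fixed unit. Suppose that if the input stops after stage $j$, the benchmark is at least $2^j$ and $G\le\sum_{i\le j}2^ix_i$. Here $x_i\ge0$ is determined by the algorithm's decisions through stage $i$. If $\mathrm E\sum_ix_i\le C$, then the ratio is at least $m/(2C)$.*

*Proof.* If the ratio is $\rho$, then $m/\rho\le\sum_j2^{-j}\sum_{i\le j}2^i\,\mathrm Ex_i\le2C$. ☐

### 7.2. Proof of Theorems 1 and 2

*The basic inequality.* Let $W=\sum_j\big(h_j(T_j)-g_j(T_j)\big)\ge0$, where $g_j$ is the true cost of task $j$. The selected prices sum to $H$, so

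$$U+W=G+\mathrm{Reg}.\tag{4}$$

For $g\in\mathcal C_p$ and $u=kT$, the identity $k^{-p}=1/(p+1)$ gives

$$g(kT)-g(T)\ge g'(u)\int_{u/k}^u(t/u)^{p-1}dt=\frac{u\,g'(u)}{p+1}=\frac{T\,h'(T)}{p+1}.$$

By (3), $\sum_f\int y_f\le(p+1)W$.

Fix a clairvoyant schedule, marked by stars, and numbers $\gamma\in(0,1]$ and $\delta>0$. Apply Lemma 2 at each expert with $\theta_n=T_n^*$ and $\beta=\gamma/k$. If the clairvoyant sends patient $n$ to $f$, then Lemma 1, averaged over $\omega_n$, gives

$$U_n\ge v_n^*-\mathrm E\,g_n^*\Big(k\omega_n+\frac{k(1+1/\delta)s_n^*}{\nu}\Big)-(1+\delta)^{p-1}\frac{s_n^*}{\nu}\,\mathrm E\,y_f(t_n+\omega_n).$$

For a plan without tasks this holds with $s_n^*=\omega_n=0$. Summing over patients and using Lemma 2,

$$\sum_n\Big[v_n^*-\mathrm E\,g_n^*\Big(k\omega_n+\frac{k(1+1/\delta)s_n^*}{\nu}\Big)\Big]\le U+\frac{(1+\delta)^{p-1}\rho_p}{\gamma\nu}\,W\le\frac{(1+\delta)^{p-1}\rho_p}{\gamma\nu}\,(G+\mathrm{Reg}).\tag{5}$$

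The last step uses (4), $U\ge0$ and $\nu\le\rho_p$.

*Upper bound in Theorem 2.* Take $p=1$ and $\gamma=1$, and let $\delta\to\infty$. Then $k=2$, $\rho_p=4$ and $2\,\mathrm E\,\omega_n\le T_n^*-s_n^*/2$. Since the costs are linear, (5) gives the claimed inequality.

*Upper bound in Theorem 1.* Let the clairvoyant use only plans with slack $\sigma$. Take

$$\delta=(p\sigma)^{-1/2},\qquad\gamma=1-k(1+1/\delta)/\sigma.$$

Then $1-\gamma\le4\sqrt{p/\sigma}\le\frac12$. The argument of $g_n^*$ in (5) is at most $\gamma T_n^*+(1-\gamma)\sigma s_n^*$. By convexity and slack, the value of $g_n^*$ there is at most $\gamma g_n^*(T_n^*)+(1-\gamma)v_n^*$. The left side of (5) is therefore at least $\gamma$ times the clairvoyant's net gain. Finally, $(1+\delta)^{p-1}/\gamma^2=1+O(\sqrt{p/\sigma})$.

*Lower bounds.* It suffices to exhibit a distribution over inputs that defeats every deterministic algorithm. Fix $b>1$ and an integer $m$, and put $q=b^{-(p+1)}$. All patients arrive at time $0$, with service time $s$ and cost $t^p$. Stage $j=0,\dots,m$ brings $\lceil b^m/s\rceil$ patients with gain $b^{jp}$. The input stops after a random stage $J\le m$ with $\Pr(J\ge j)=q^j$. For small $s$, all plans have slack $\sigma$.

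By serving only the last stage, the clairvoyant obtains

$$\liminf_{s\to0}\ s\,\mathrm E[\mathrm{OPT}_\sigma]\ge\mathrm E\int_0^{b^J}(b^{Jp}-t^p)\,dt=\frac p{p+1}\big(m(1-q)+1\big).$$

Let $X_j$ be $s/\nu$ times the number of patients that the algorithm refers through stage $j$, with $X_{-1}=0$. In any schedule the $i$th completion occurs no earlier than $is/\nu$. Hence

$$\frac s\nu\,G\le\sum_{j\le J}b^{jp}(X_j-X_{j-1})-\frac{X_J^{p+1}}{p+1}.$$

Put $u_j=b^{-j}X_j$. Taking expectations and summing by parts,

$$\frac s\nu\,\mathrm E[G]\le\sum_{j<m}\Big[(1-1/b)u_j-\frac{(1-q)u_j^{p+1}}{p+1}\Big]+\Big[u_m-\frac{u_m^{p+1}}{p+1}\Big].$$

Maximizing each bracket separately gives

$$\frac s\nu\,\mathrm E[G]\le\frac p{p+1}\Big(m\,(1-1/b)^{1+1/p}(1-q)^{-1/p}+1\Big).$$

Let $s\to0$ and then $m\to\infty$. The ratio is at least $\frac1\nu\big(\frac{1-q}{1-1/b}\big)^{1+1/p}$, which tends to $\rho_p/\nu$ as $b\to1$. For $p=1$ and $\nu<4$ this limit exceeds $1$, which completes Theorem 2 as well. ☐

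### 7.3. Proof of Theorem 3

*Upper bound.* Consider a selected plan with tasks, with cost $g$ and target $\tau$. Let $\hat T$ be the largest of $\tau$ and the delays $T_j$ of its tasks. The patient's real delay is at most $K\hat T$. This is immediate for teams and follows from Lemma 3 for pathways.

Choose the integer $i\ge0$ with $2^i\tau\le\hat T<2^{i+1}\tau$. Then

$$g(K\hat T)\le2^{ip}g(2K\tau)\le g(2K\tau)(\hat T/\tau)^P\le g(2K\tau)+\tfrac12\sum_jh_\tau(T_j),$$

where the sum is over the patient's tasks. The selected prices sum to $H$ plus the terms $g(2K\tau)$. Therefore

$$U+H/2\le G+\mathrm{Reg}.\tag{6}$$

Also $\sum_f\int y_f=PH$ by (3).

Fix a clairvoyant schedule that uses only plans with slack $\sigma$, and discard its patients with nonpositive net gain. Its net gain is at most the sum of the remaining $v_n^*$. If a remaining plan has no tasks, then $U_n\ge v_n^*$. Otherwise define $\theta_n$ by $g_n^*(\theta_n)=v_n^*$. All tasks of the plan end by $t_n+\theta_n$, and $\theta_n\ge\sigma S_n^*$.

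Consider the target $\tau=\theta_n/(4K)$. Convexity gives $g_n^*(2K\tau)\le v_n^*/2$. The assumption on $\sigma$ gives

$$\tau\ge M\Gamma S_n^*,\qquad(1+P)\Gamma S_n^*\le\tau/4.$$

Apply Lemma 2 at each expert with window lengths $\theta_n$ and $\beta=1/(16K)$. This gives variables $\omega_{n,f}\le\tau/4$. Now use Lemma 1 with $q=P$ and $\delta=1/P$. Its first terms, summed over the at most $M$ tasks of the plan, total at most

$$M\,h_\tau(\tau/2)\le Mv_n^*2^{-P}\le v_n^*/4.$$

Since $(1+1/P)^{P-1}\le e$, we obtain

$$U_n\ge\frac{v_n^*}4-e\Gamma\sum_fs_{n,f}^*\,\mathrm E\,y_f(t_n+\omega_{n,f}).$$

Summing, and using Lemma 2 and (6),

$$\sum_nv_n^*\le4U+64e\,K\Gamma PH\le128e\,K\Gamma P\,(G+\mathrm{Reg}).$$

In both lower bounds, all patients arrive at time $0$ and have one plan besides the default. Every task has service time $s$, where $1/s$ is an integer large enough to give slack $\sigma$.

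*Lower bound in $p$.* Let $m<p$ be a positive integer. After a change of units, the family contains a cost with $g(1)=1$ and $g(2)\ge2^m$. There is one expert. Stage $j=1,\dots,m$ brings $1/s$ patients with gain $2^j$. Serving stage $j$ alone earns at least $(2^j-1)/s\ge2^j/(2s)$.

Let $z_j$ be the work that the algorithm accepts in stage $j$, and let $X=\sum_jz_j$. By convexity, $g(t)\ge2^mt/2$ for $t\ge2$. On the full input,

$$sG\le2^mX-\int_0^Xg\le2^m(X+1-X^2/4)\le2^m(5-X).$$

An algorithm with finite ratio has $\mathrm E[G]\ge0$, so $\mathrm EX\le5$. If the input stops after stage $j$, then $sG\le\sum_{i\le j}2^iz_i$. Lemma 4, with unit $1/(2s)$ and $x_i=2z_i$, gives ratio at least $m/20$. The largest admissible $m$ is at least $p-1$, and $m$ is arbitrary if $p=\infty$.

*Lower bound in $M$.* Let $m=\lfloor\log_4M\rfloor\ge1$. Take any cost in the family, and choose units so that $g(1)=1$. All gains equal $1$.

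Start with a set $V_0$ of $4^m$ experts. In stage $i=1,\dots,m$, for every subset containing half of $V_{i-1}$, there are $1/s$ patients who need one task from each member of that subset. For pathways, the tasks follow a fixed order of the experts. After stage $i$, a uniformly random half of $V_{i-1}$ becomes $V_i$.

The clairvoyant serves patients who need the disjoint sets $V_{i-1}\setminus V_i$. On each set it finishes the $j$th patient by time $(j+M)s$. Since $g(t)\le t$ on $[0,1]$, we get $s\,\mathrm{OPT}_\sigma\ge m/2-o(1)$ as $s\to0$.

Fix a deterministic algorithm, and suppose it refers $X_i/s$ patients in stage $i$. Each uses half of $V_{i-1}$, so the $j$th of them to finish has delay at least $js/2$. Since $1-g(t)\le2-t$ for all $t$, stage $i$ contributes at most $2X_i-X_i^2/4$ to $sG$. Stages with $X_i\ge8$ can therefore be discarded.

In the other stages a patient contributes at most $1$, and contributes a positive amount only if finished by time $1$. There are two kinds of patients.

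- Some need at least a quarter of $V_m$. At most $4/s$ of these, over all stages, can finish by time $1$.
- The others need less than a quarter of $V_m$. Given the decisions through stage $i$, the set $V_m$ is a uniform subset of $V_{i-1}$ of size $2^m$. Its intersection with a fixed half of $V_{i-1}$ has mean $2^{m-1}$ and variance at most $2^{m-2}$. By Chebyshev's inequality, a patient referred in stage $i$ is of this kind with probability at most $4/2^m$.

Hence $s\,\mathrm E[G]\le4+32m/2^m\le20$, and the ratio is at least $m/40$. ☐

### 7.4. Proof of Corollary 1

Divide $[0,1]$ into $B=\lceil(N/A)^{1/(2\alpha+1)}\rceil$ equal intervals. A *cell* is a label together with an interval, so there are $AB\le2N$ cells. If a cell has $i\ge1$ available outcomes, estimate its accuracy by their mean plus $r_i=\sqrt{2\log N/i}$, truncated at $1$. If it has none, use $1$.

Select the plan with the largest estimate minus price. The accuracy of the default is subtracted from all gains alike, so it does not affect the regret. Since estimates and accuracies lie in $[0,1]$, each patient adds at most $2$ to $\mathrm{Reg}$.

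By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-4/N^2$ every such mean is within $r_i$ of the average accuracy of the corresponding cases. On this event, every estimate is at least the true accuracy minus $LB^{-\alpha}$. The selected estimate is at most its true accuracy plus $LB^{-\alpha}+2r_i$. Whatever the prices, the patient then adds at most $2LB^{-\alpha}+2r_i$ to $\mathrm{Reg}$.

At the $j$th use of a cell, at least $j-Q-1$ of its outcomes are available. Summing over uses and applying the Cauchy–Schwarz inequality gives

$$\mathrm E[\mathrm{Reg}]\le2(Q+1)AB+2LNB^{-\alpha}+4\sqrt{2ABN\log N}+8/N.$$

Substituting $B$ and using $A\le N$ proves the bound. ☐
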